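\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\def\th{\theta}
\def\de{\delta}
\def\om{\omega}
\def\ep{\varepsilon}
\def\gh{\hat g}
\def\ph{\hat p}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cp}{cap}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Necessary and Sufficient Conditions for Stein's Phenomenon in Estimation and Prediction on the Basis of Sequential Multinomial Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the multinomial stopping rules under which admissible procedures for independent populations can become inadmissible when they are used together. First, this is shown to be impossible for all strictly convex losses exactly when, in all populations but one, the final counts $Z$ satisfy $P_p(Z\ge z)=O(p^z)$ for every $z$. Second, for a nonrandomized Bernoulli rule and squared error loss, the phenomenon occurs exactly when some eventually constant sequence is never stopped, and three populations then suffice. Third, for Kullback-Leibler prediction, it occurs exactly when some constant sequence is never stopped, and two populations then suffice. The first and third results follow from characterizations that hold for all connected models with a common support. Finally, examples show that an unbounded sample size need not produce a Stein effect and that estimation and prediction can behave differently.
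\end{abstract}

\section{Introduction}
\label{sec:intro}
Stein (1956) discovered that admissible estimators for independent problems may be inadmissible as a group. The same effect appears for Poisson means (Clevenson and Zidek (1975)) and in predictive density estimation (Komaki (2001, 2004)). For multinomial probabilities, its presence depends on how the data are collected. Johnson (1971) found no Stein effect for binomial samples of fixed size under squared error loss, and Gutmann (1982) proved that there is none in problems with a finite sample space. Under inverse sampling, on the other hand, the counts are negative multinomial, and improvements obtained by pooling populations were given by Hwang (1982), Tsui (1986), and Hamura and Kubokawa (2020). Hamura (2020) extended such results to unbalanced estimation and to prediction. That paper points out that the sample space is infinite in its setting and discusses the prediction of further inverse samples.

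These results leave several questions open. First, fixed and inverse sampling are only two of the plans introduced by Girshick, Mosteller, and Savage (1946), and one would like to know which feature of a stopping rule creates the Stein effect. Second, Gutmann's theorem gives a sufficient condition only. The closest work on a converse that we know is that of Gutmann (1984) and Johnstone and Lalley (1984), who studied procedures immune to the Stein effect, the latter through products of the diffusions attached to particular estimation problems. Third, estimation and prediction are usually found to run in parallel, and it is natural to ask whether the same stopping rules produce the effect in both. We answer these questions for the class of all admissible procedures.

In Section \ref{sec:est}, we replace finiteness of the sample space in Gutmann's theorem by a condition which, for strictly convex losses and connected models, is also necessary. For multinomial sampling it becomes an explicit condition on the final counts. We then settle the case of ordinary squared error loss for every nonrandomized Bernoulli stopping rule.

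In Section \ref{sec:pred}, we characterize the connected models in which Stein's phenomenon occurs under the Kullback-Leibler divergence. The populations may have different models and different numbers of current and future observations. No smoothness, invariance, or exponential family structure is assumed. The use of recurrence and transience goes back to Brown (1971) and Eaton (1992). The step from a Markov potential to a dominating predictive density by Jensen's inequality appears, for Gamma models, in Li and Komaki (2026). The main new step is the construction, in an arbitrary model, of a prior which is only barely admissible.

Examples are given in Section \ref{sec:ex}, and the limits of the results are discussed in Section \ref{sec:disc}. Proofs are in the Appendix.

\section{Point Estimation and General Losses}
\label{sec:est}
A \emph{model} is a family $\{P_\th:\th\in\Theta\}$ of mutually absolutely continuous probability measures on a standard Borel space. It is \emph{connected} if it is a connected set in total variation. Losses are strictly convex in the sense of Assumption \ref{as:loss} in the Appendix. This covers squared error and standardized squared error for probabilities, as well as the Kullback-Leibler divergence. An admissible rule is always required to have finite risk for at least one parameter value.

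Consider $N\ge2$ independent problems with observations $X_\nu$ and unrelated parameters $\th_\nu$, $\nu=1,\dots,N$. We say that \emph{Stein's phenomenon occurs} if there are admissible rules $\de_1,\dots,\de_N$ such that $(\de_1(X_1),\dots,\de_N(X_N))$ is inadmissible under the sum of the losses.

Let $\|P\wedge Q\|$ be the integral of the smaller of the densities of $P$ and $Q$. We call a model \emph{escaping} if
\begin{align}
\inf_{\th\in\Theta}\|P_\th\wedge P_{\th_0}\|=0. \label{eq:escape}
\end{align}
This means that there are $\th_n$ and events $B_n$ with $P_{\th_n}(B_n)\to1$ and $P_{\th_0}(B_n)\to0$, so the choice of $\th_0\in\Theta$ is immaterial. On a countable sample space, (\ref{eq:escape}) holds if and only if $\inf_\th P_\th(F)=0$ for every finite set $F$. A \emph{conditional model} is a family $\{P_\th(\cdot|A):\th\in\Theta\}$, where $A$ is an event of positive probability.

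\begin{thm}
\label{thm:general}
\begin{enumerate}
\item[{\rm(i)}] If at most one of the $N$ models has an escaping conditional model, then Stein's phenomenon does not occur for any losses satisfying Assumption \ref{as:loss}.
\item[{\rm(ii)}] If two of the models are connected and have escaping conditional models, then it occurs for some losses satisfying Assumption \ref{as:loss}.
\end{enumerate}
\end{thm}

The loss used for part (ii) depends on the data. It is that of predicting a draw from $P_\th(\cdot|A)$, under the Kullback-Leibler divergence, on the occasions when $A$ is observed.

We now turn to sequential sampling. Independent trials have outcomes $0,1,\dots,m$ with probabilities $p=(p_0,\dots,p_m)$, which range over the open simplex $D$. A \emph{stopping rule} is a possibly randomized stopping time $T\ge1$ such that $P_p(T<\infty)=1$ for all $p\in D$. We observe the word $\om$ formed by the first $T$ outcomes. If $Z=Z(\om)\in\mathbb N_0^{m+1}$ is its vector of counts, then
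\begin{align*}
P_p(\om)=c(\om)p^{Z(\om)},\qquad p^z=\prod_{i=0}^m p_i^{z_i},
\end{align*}
and the sample space consists of the words with $c(\om)>0$. The model is connected by Scheff\'e's lemma. We call the rule \emph{regular} if
\begin{align}
\sup_{p\in D}\frac{P_p(Z\ge z)}{p^z}<\infty\quad\text{for every }z\in\mathbb N_0^{m+1}, \label{eq:regular}
\end{align}
where $Z\ge z$ is understood coordinatewise. We say that it is \emph{of inverse type} if, for some outcome $i$, it has probability zero of ever stopping on the sequence $iii\cdots$.

\begin{lem}
\label{lem:plans}
A stopping rule has no escaping conditional model if and only if it is regular. Its model is escaping if and only if it is of inverse type.
\end{lem}

\begin{cor}
\label{cor:general}
Let $N$ multinomial populations be sampled independently, each with its own number of outcomes and its own stopping rule. Stein's phenomenon is impossible for all losses satisfying Assumption \ref{as:loss} if and only if at least $N-1$ of the rules are regular.
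\end{cor}

For Bernoulli trials, no special loss is needed to exhibit the phenomenon.

\begin{thm}
\label{thm:bernoulli}
Let Bernoulli populations be sampled independently with the same nonrandomized stopping rule, and let their success probabilities be estimated under squared error loss. The following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] Some eventually constant sequence of outcomes is never stopped.
\item[{\rm(b)}] Stein's phenomenon occurs for three populations.
\item[{\rm(c)}] Stein's phenomenon occurs for some number of populations.
\item[{\rm(d)}] The stopping rule is not regular.
\end{enumerate}
\end{thm}

Nothing is assumed about the shape of the stopping boundary or the moments of $T$. The proof that (a) implies (b) examines limits of Bayes estimators whose priors acquire an atom at an end of the unit interval. Three copies of such a limit are always inadmissible, so we are done if one of the limits is admissible. If none is, we approximate them alternately in two populations and obtain two admissible estimators which are inadmissible as a pair.

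\section{Predictive Density Estimation}
\label{sec:pred}
In population $\nu$, let $X_\nu$ consist of $r_\nu\ge1$ independent observations from its model, and let $Y_\nu$ consist of $s_\nu\ge1$ further ones, with joint density $g_\nu(\cdot|\th_\nu)$. Put $X=(X_\nu)_{\nu=1}^N$ and $Y=(Y_\nu)_{\nu=1}^N$. A joint predictive density $\gh$ has risk
\begin{align}
E\Big[\log\frac{\prod_{\nu=1}^N g_\nu(Y_\nu|\th_\nu)}{\gh(Y;X)}\Big]. \label{eq:KL}
\end{align}
When $\gh(\cdot;X)$ is a product over the populations, the loss is a sum as in Section \ref{sec:est}.

We first describe a prior for a single connected escaping model. Let $F_\th$ be the density of $P_\th^{r}$ and fix $\th_0$. Given $\th_0,\dots,\th_{k-1}$, put $M_{k-1}=\sum_{j=0}^{k-1}2^jF_{\th_j}$ and choose $\th_k$ so that
\begin{align}
\int\min(M_{k-1},2^kF_{\th_k})=k^{-3}. \label{eq:overlap}
\end{align}
Such a point exists by connectedness. Indeed, the left side is continuous in $P_{\th_k}$, is at least $1$ at $\th_k=\th_0$, and has infimum $0$. Writing $\iota_\th$ for the unit mass at $\th$, let
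\begin{align}
\pi=\sum_{k=0}^\infty2^k\iota_{\th_k}. \label{eq:prior}
\end{align}

\begin{prp}
\label{prp:adm}
The posterior under (\ref{eq:prior}) is almost surely proper. For every $s\ge1$, the Bayesian predictive density $\gh^{(\pi)}$ is admissible and has finite risk at each $\th_k$.
\end{prp}

\begin{thm}
\label{thm:pred}
Let $r_1,\dots,r_N$ and $s_1,\dots,s_N$ be arbitrary positive integers.
\begin{enumerate}
\item[{\rm(i)}] If at most one of the models is escaping, every product of admissible predictive densities is admissible under (\ref{eq:KL}) among all joint predictive densities.
\item[{\rm(ii)}] If models $1$ and $2$ are connected and escaping, and $\pi_1,\pi_2$ are the corresponding priors (\ref{eq:prior}), then $\gh^{(\pi_1)}(y_1;x_1)\gh^{(\pi_2)}(y_2;x_2)$ is dominated by a density of the form $d_1(y_1;x_1,x_2)d_2(y_2;x_1,x_2)$.
\end{enumerate}
Hence, for connected models, Stein's phenomenon occurs if and only if at least two of them are escaping.
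\end{thm}

For two copies of the same problem we may take $\pi_1=\pi_2$. Thus a connected model has only two possible behaviors. Either admissibility is preserved under all finite products, or some admissible predictive density becomes inadmissible as soon as it is used twice.

\begin{cor}
\label{cor:pred}
In multinomial population $\nu$, let $r_\nu$ independent runs of a stopping rule $T_\nu$ be observed and $s_\nu$ further runs be predicted. Stein's phenomenon occurs under (\ref{eq:KL}) if and only if at least two of the rules are of inverse type.
\end{cor}

\section{Examples}
\label{sec:ex}
\subsection{Examples for Section \ref{sec:est}}
Suppose that the expected number of remaining trials is at most $C$, whatever the history and whatever $p$. Given any history, outcome $i$ is then seen again with probability at most $Cp_i$. Summing over the orders in which the required outcomes can occur gives $P_p(Z\ge z)\le|z|!\,C^{|z|}p^z$, where $|z|=\sum_iz_i$. The rule is therefore regular. This applies to Wald's sequential probability ratio test with two finite boundaries, provided that no outcome has log likelihood ratio zero, since a long enough run of the most probable outcome forces a stop. Thus Stein's phenomenon is impossible after such a test.

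A finite expected sample size is not needed. In Bernoulli trials, stop at the first $n$ at which the numbers of successes and failures differ by at least $2\sqrt n$. The rule terminates by the law of large numbers and the law of the iterated logarithm, and $E_{1/2}[T]=\infty$ by Wald's second identity. It stops every eventually constant sequence and so is regular.

Next let $T$ be independent of the trials. Then $P_p(Z\ge z)\le E[T^{|z|}]p^z$, while Fatou's lemma gives $\liminf_{p_1\to0}P_p(Z_1\ge k)/p_1^k\ge E[\binom Tk]$. An ancillary sample size is therefore regular exactly when all its moments are finite.

\subsection{Examples for Section \ref{sec:pred}}
The rule which stops at the first outcome $0$ is of inverse type, and the total counts from $r$ runs are negative multinomial. By sufficiency, Corollary \ref{cor:pred} applies to the prediction problem in Section 5 of Hamura (2020) with integer sizes. Stein's phenomenon occurs there for any two populations, including two negative binomial ones.

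Finally, consider the Bernoulli rule which stops if the first trial is a failure and otherwise continues until the next success. It stops both constant sequences, so there is no Stein effect in prediction for any number of populations. It never stops a success followed only by failures, so there is a Stein effect in squared error estimation for three populations.

\section{Discussion}
\label{sec:disc}
An infinite sample space does not by itself create a Stein effect. What matters is whether probability, possibly after conditioning, can leave every finite set as the parameter varies. For multinomial sampling this is decided near the boundary of the simplex.

Our results concern the existence of admissible procedures which fail jointly. They do not locate the critical dimension of a specified procedure, such as the UMVU estimator. We have also not characterized the stopping rules for squared error estimation of $p$ when there are more than two outcomes or when the rule is randomized. In those cases regularity still excludes the phenomenon, but our converse uses the data-dependent loss of Theorem \ref{thm:general}.

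\section{Appendix}
\subsection{Assumptions}
\begin{assumption}
\label{as:loss}
The action space is a closed, bounded, convex subset of a separable Hilbert space $\mathcal H$. The loss $L(\th,a,x)\in[0,\infty]$ is measurable in $(a,x)$. As a function of $a$, it is lower semicontinuous, convex, and strictly convex where it is finite.
\end{assumption}

To include prediction of a variable with density $g_\th$, take as action $a=\sqrt{\gh}$, which ranges over the nonnegative part of the unit ball of $L^2$. The loss is
\begin{align*}
\int g_\th\log\frac{g_\th}{a^2}=\int\Big(g_\th\log\frac{g_\th}{a^2}-2g_\th+2a\sqrt{g_\th}\Big)+2-2\int a\sqrt{g_\th}.
\end{align*}
The first integrand on the right is nonnegative, so lower semicontinuity follows from Fatou's lemma. Allowing total mass less than one does not affect admissibility, because normalization reduces the loss.

\subsection{Proofs}
We identify rules that agree almost everywhere. They form a weakly compact convex subset of $L^2(P_{\th_0};\mathcal H)$. Each risk $R(\th,\cdot)$ is convex, strictly convex where finite, and norm lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. The first lemma is a form of the classical fact that admissible rules are extended Bayes; see Le Cam (1955).

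\begin{lem}
\label{lem:ext}
Let $\de$ be admissible with everywhere finite risk and let $w:\Theta\to(0,\infty)$. There are finitely supported probability measures $\Pi_n$ such that, for every rule $d$,
\begin{align*}
\int\frac{R(\th,d)-R(\th,\de)}{w(\th)}\,d\Pi_n(\th)\ge-\frac1n.
\end{align*}
\end{lem}

\pf{Lemma \ref{lem:ext}}
Let $\ep=1/(2n)$. The weakly closed sets $\{d:R(\th,d)\le R(\th,\de)-\ep w(\th)\}$ have empty intersection. So do those indexed by some finite $\Theta_0$. Consider the vectors $v\in\mathbb R^{\Theta_0}$ such that, for some $d$, $v_\th\ge\{R(\th,d)-R(\th,\de)\}/w(\th)$ on $\Theta_0$. They form a convex set which is bounded below and misses $(-\infty,-\ep]^{\Theta_0}$. Separation gives a probability vector $\Pi$ with $\Pi\cdot v\ge-\ep$ on this set. Mixing in a small multiple of the uniform distribution gives a strictly positive $\Pi_n$ with $\Pi_n\cdot v\ge-2\ep$. The claim is then trivial for rules with infinite risk somewhere on $\Theta_0$.
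\eop

\begin{lem}
\label{lem:rigid}
Let $\de'$ be admissible with everywhere finite risk $R'$. Let $x\mapsto\mathsf D(x)$ be a measurable family of rules for the same problem. Suppose that probability measures $Q_n$ satisfy
\begin{align}
\int R'(\th',\mathsf D(x))\,dQ_n(x)\le R'(\th',\de')+1/n\quad\text{for all }\th'. \label{eq:avg}
\end{align}
Then there is a function $\gamma$ with values in $[0,1]$, positive on $\{\mathsf D\ne\de'\}$, such that $\int\gamma\,dQ_n\to0$.
\end{lem}

\pf{Lemma \ref{lem:rigid}}
Fix $\th_1'$ and put
\begin{align*}
\gamma=\min\Big\{1,\ \frac{R'(\th_1',\mathsf D)+R'(\th_1',\de')}2-R'\Big(\th_1',\frac{\mathsf D+\de'}2\Big)\Big\},
\end{align*}
with $\gamma=1$ where $R'(\th_1',\mathsf D)=\infty$. Positivity follows from strict convexity. By Jensen's inequality, $d_n=\int(\mathsf D+\de')/2\,dQ_n$ has risk at most $R'(\th',\de')+1/n$, and at $\th_1'$ this bound can be lowered by $\int\gamma\,dQ_n$. If these integrals stayed away from zero along a subsequence, a weak limit of a further subsequence of $(d_n)$ would dominate $\de'$.
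\eop

For $\gamma\ge0$ and $\ep>0$, we have $\int\gamma\,dP_\th\ge\ep\{\|P_\th\wedge P_{\th_0}\|-P_{\th_0}(\gamma<\ep)\}$. Hence, in a model which is not escaping,
\begin{align}
\inf_\th\int\gamma\,dP_\th>0\quad\text{whenever $\gamma>0$ almost everywhere}. \label{eq:pos}
\end{align}

\pf{part (i) of Theorem \ref{thm:general}}
By induction, it suffices to combine an admissible rule $\de$, in a model with no escaping conditional model, with an admissible rule $\de'$ in an arbitrary problem with observation $X'$. We may delete the parameter values at which either risk is infinite. The two rules remain admissible, and (\ref{eq:pos}) remains valid for each conditional model. Moreover, if some rule dominated $(\de,\de')$ originally, its average with $(\de,\de')$ dominates on the reduced space.

Suppose that $(d,d')$ dominates $(\de,\de')$. Put $\mathsf D(x)=d'(x,\cdot)$ and $A=\{x:\mathsf D(x)\ne\de'\}$. For all $\th,\th'$,
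\begin{align}
E_{\th'}[R(\th,d(\cdot,X'))]-R(\th,\de)+\int_A\{R'(\th',\mathsf D(x))-R'(\th',\de')\}\,dP_\th(x)\le0. \label{eq:dom}
\end{align}
If $A$ is null, take a $\th'$ at which the inequality is strict for some $\th$. Then $E_{\th'}[d(\cdot,X')]$ dominates $\de$, which is impossible. So $A$ has positive probability. Apply Lemma \ref{lem:ext} with $w(\th)=P_\th(A)$, divide (\ref{eq:dom}) by $w(\th)$, and integrate with respect to $\Pi_n$. This gives (\ref{eq:avg}) with $Q_n=\int P_\th(\cdot|A)\,d\Pi_n$. Lemma \ref{lem:rigid} now contradicts (\ref{eq:pos}) for the conditional model given $A$.
\eop

\pf{part (i) of Theorem \ref{thm:pred}}
As before, we combine an admissible $\de=\gh$ in a model which is not escaping with an admissible joint predictive density $\de'$ for the other populations, and we may assume that both risks are finite. Suppose that a joint density dominates their product. Factor it into its marginal $d'$ for the other populations' future variables $Y'$ and its conditional $d$ given $Y'$. Then (\ref{eq:dom}) holds with $P_\th^r$ in place of $P_\th$ and $d(\cdot,X',Y')$ in place of $d(\cdot,X')$. Again $A$ is not null. Take $\Pi_n$ from Lemma \ref{lem:ext} with $w=1$ and put $Q_n=\int P_\th^r\,d\Pi_n$. Lemma \ref{lem:rigid} gives $\gamma$, positive on $A$, with $\int\gamma\,dQ_n\to0$.

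Now use the Bayesian predictive density for $\Pi_n$ as the competitor in Lemma \ref{lem:ext}. This shows that the Kullback-Leibler divergence from $\int P_\th^{r+s}\,d\Pi_n$ to the law $Q_n(dx)\gh(y;x)\,dy$ is at most $1/n$. Let $S$ be the Markov kernel which draws $y$ from $\gh(\cdot;x)$, appends the first observation of $y$ to $x$, and drops the first observation of $x$. Pinsker's inequality and exchangeability give $Q_nS-Q_n\to0$ in total variation. Therefore $\int S^r\gamma\,dQ_n\to0$.

Since $\gh$ has finite risk, it is positive almost everywhere. Thus $S^r(x,\cdot)$ is equivalent to $P_{\th_0}^r$ for almost every $x$, and $S^r\gamma>0$ almost everywhere. This contradicts (\ref{eq:pos}), which holds for $\{P_\th^r\}$ because $\|P_\th^r\wedge P_{\th_0}^r\|\ge\|P_\th\wedge P_{\th_0}\|^r$.
\eop

\pf{Proposition \ref{prp:adm}}
We use the method of Blyth (1951). On $\{2^kF_{\th_k}\le M_{k-1}\}$ apply $\log(1+t)\le t$. On the complement, whose $M_{k-1}$-mass is at most $k^{-3}$, apply Jensen's inequality and the monotonicity of $t\log(1+2^k/t)$. By (\ref{eq:overlap}),
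\begin{align*}
\int M_{k-1}\log\frac{M_k}{M_{k-1}}\le k^{-3}+k^{-3}\log(1+2^kk^3)=O(k^{-2}).
\end{align*}
With $M=\lim_kM_k$, it follows that
\begin{align}
\int M_n\log\frac M{M_n}\le\sum_{k>n}\int M_{k-1}\log\frac{M_k}{M_{k-1}}\to0. \label{eq:tail}
\end{align}
In particular, $M<\infty$ almost everywhere.

Let $\gh_n$ be the Bayesian predictive density for $\pi^{[n]}=\sum_{k\le n}2^k\iota_{\th_k}$. Its Bayes risk is at most $\pi^{[n]}(\Theta)\log(n+1)$. Since $\gh^{(\pi)}\ge\gh_nM_n/M$, the $\pi^{[n]}$-integrated risk of $\gh^{(\pi)}$ exceeds that of $\gh_n$ by at most the left side of (\ref{eq:tail}). This proves finiteness at each $\th_k$. If $d$ is at least as good as $\gh^{(\pi)}$, then, since $M_n\ge F_{\th_0}$,
\begin{align*}
\int F_{\th_0}\,{\rm KL}(\gh_n,d)\le\int M_n\,{\rm KL}(\gh_n,d)\le\int M_n\,{\rm KL}(\gh_n,\gh^{(\pi)})\to0.
\end{align*}
This holds also for $d=\gh^{(\pi)}$. Pinsker's inequality gives $d=\gh^{(\pi)}$ almost everywhere.
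\eop

\pf{part (ii) of Theorem \ref{thm:pred}}
First consider one population. For a symmetric function $\phi$ of $r$ observations, let $U\phi$ be its average over the $r+1$ subsamples of size $r$ from $r+1$ observations. Let
\begin{align*}
K\phi(x)=\int U\phi(x,y^{(1)})\,\gh^{(\pi)}(y;x)\,dy,
\end{align*}
where $y^{(1)}$ is the first future observation. Write $E_k$ and $\Var_k$ for moments under $\th_k$. On the symmetric functions in $L^2(M)$ we have $\langle\psi,K\phi\rangle=\sum_k2^kE_k[U\psi\,U\phi]$. So $K$ is a self-adjoint Markov operator with $0\le K\le I$. Hoeffding's (1948) inequality for $U$-statistics, $\Var_k(U\phi)\le\{r/(r+1)\}\Var_k(\phi)$, gives
\begin{align*}
\mathcal E(\phi):=\langle\phi,(I-K)\phi\rangle\ge\frac1{r+1}\sum_{k=0}^\infty2^k\Var_k(\phi).
\end{align*}

By (\ref{eq:overlap}), each $k\ge1$ has some $j<k$ with $\int\min(2^jF_{\th_j},2^kF_{\th_k})\ge k^{-4}$. Integrate the inequality $(E_j\phi-E_k\phi)^2\le2(\phi-E_j\phi)^2+2(\phi-E_k\phi)^2$ against this minimum. The result is $(E_j\phi-E_k\phi)^2\le2(r+1)k^4\mathcal E(\phi)$. At most $k$ such steps lead from $k$ to $0$, and $(E_k\phi)^2\le2^{-k}\|\phi\|^2$. Therefore
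\begin{align}
(E_0\phi)^2\le4(r+1)k^6\mathcal E(\phi)+2^{1-k}\|\phi\|^2\quad\text{for all }k\ge1. \label{eq:nash}
\end{align}
Let $\varphi=F_{\th_0}/M$, so that $\|\varphi\|\le1$ and $E_0\phi=\langle\varphi,\phi\rangle$. Put $\varphi_t=e^{-t(I-K)}\varphi$ and $u(t)=\langle\varphi,\varphi_t\rangle\le1$. By the spectral theorem, $\|\varphi_t\|^2\le u(t)$ and $\mathcal E(\varphi_t)\le u(t)/t$. Taking $\phi=\varphi_t$ and $k=\lceil\log_2t\rceil$ in (\ref{eq:nash}), we obtain
\begin{align}
u(t)=O\big((\log t)^6/t\big)\quad\text{as }t\to\infty. \label{eq:decay}
\end{align}

Now let $K_\nu$ and $U_\nu$ act on the variables of population $\nu=1,2$, and let $u_\nu$ and $\varphi^{(\nu)}$ be the corresponding functions. Put
\begin{align*}
\bar K=\frac{K_1+K_2}2,\qquad\Phi=\varphi^{(1)}\otimes\varphi^{(2)},\qquad G=\sum_{n=0}^\infty\bar K^n\Phi.
\end{align*}
By Tonelli's theorem, $G=2\int_0^\infty e^{-t(I-K_1)}e^{-t(I-K_2)}\Phi\,dt$. Hence $\int\Phi\,G\,M^{(1)}M^{(2)}=2\int_0^\infty u_1(t)u_2(t)\,dt$, where $M^{(\nu)}$ is the marginal under $\pi_\nu$, and this is finite by (\ref{eq:decay}). Thus $G$ is finite almost everywhere and $\bar KG=G-\Phi<G$. By Jensen's inequality, $h=2-e^{-G}\in[1,2]$ also satisfies $\bar Kh<h$ almost everywhere. Define the predictive densities
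\begin{align*}
d_\nu(y_\nu;x_1,x_2)=\gh^{(\pi_\nu)}(y_\nu;x_\nu)\frac{U_\nu h(x_1,x_2,y_\nu^{(1)})}{K_\nu h(x_1,x_2)},\qquad\nu=1,2.
\end{align*}
For any parameter values, concavity and exchangeability give $E[\log U_\nu h]\ge E[\log h]$. Wherever the original risk is finite, the change in risk is therefore at most
\begin{align*}
E\Big[\log\frac{K_1h}h+\log\frac{K_2h}h\Big]\le2E\Big[\log\frac{\bar Kh}h\Big]<0.
\end{align*}
This proves part (ii). For the last assertion of the theorem, use in each remaining population the true density at a fixed parameter value, which is an admissible rule.
\eop

\pf{part (ii) of Theorem \ref{thm:general}}
Let $A_1,A_2$ give the escaping conditional models. These are connected, because conditioning on a fixed event of positive probability is continuous in total variation. In population $\nu=1,2$, take
\begin{align*}
L(\th,a,x)=1_{A_\nu}(x)\,{\rm KL}(P_\th(\cdot|A_\nu),a^2)+1_{A_\nu^c}(x)\|a\|^2.
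\end{align*}
Use $a=0$ off $A_\nu$. On $A_\nu$, use the rule of Proposition \ref{prp:adm} for the conditional model with $r=s=1$. The resulting rules are admissible. Replace them on $A_1\times A_2$ by the rules just constructed. The change in total risk is $P_{\th_1}(A_1)P_{\th_2}(A_2)$ times the change in the conditional problem, which is negative. In any other population take the loss $a^2$ on $[0,1]$.
\eop

\pf{Lemma \ref{lem:plans}}
Assume (\ref{eq:regular}) and let $A$ be a nonempty set of words. Every subset of $\mathbb N_0^{m+1}$ has finitely many minimal elements (Dickson (1913)). So there is a finite $F\subset A$ with
\begin{align*}
P_p(A)\le\sum_{\om\in F}P_p(Z\ge Z(\om))\le CP_p(F),
\end{align*}
and the conditional model given $A$ is not escaping. Conversely, if $A=\{Z\ge z\}$ is nonempty and its conditional model is not escaping, some finite $F\subset A$ satisfies $P_p(A)\le CP_p(F)\le C'p^z$.

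The model itself is escaping if and only if $\inf_pP_p(T\le n)=0$ for all $n$. If $iii\cdots$ is never stopped, this follows by letting $p_i\to1$. If the rule is not of inverse type, there are $c_i>0$ and $n_i$ such that $P_p(T\le\max_in_i)\ge\sum_ic_ip_i^{n_i}$, which is bounded away from zero.
\eop

It remains to prove Theorem \ref{thm:bernoulli}. From now on $p$ is the success probability, $q=1-p$, and $1$ and $0$ denote success and failure. A word has $x$ successes and $y$ failures. An improved estimator may take values outside $[0,1]$, since projecting it onto $[0,1]$ improves it further.

Suppose that every sequence with fewer than $k$ successes is stopped. Then, for each $j\le k$, the $j$th success can be observed only up to a fixed time. Indeed, if this holds for some $j<k$, only finitely many observable words end at their $j$th success, and each of them is stopped when continued by failures. Consequently
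\begin{align}
P_p(x\ge j)=O(p^j)\ \text{ for }j\le k,\ \text{ and finitely many stopped words have }x\le k. \label{eq:rows}
\end{align}

For Lemmas \ref{lem:blyth}--\ref{lem:cap}, assume that $w000\cdots$ is never stopped, where the number $k$ of successes in the word $w$ is as small as possible. Let $A$ be the set of stopped words with $x>k$, and put $\kappa=\min_Ax$ and $l=\min_Ay$. By appending failures we may assume that $y(w)\ge l$. Let
\begin{align*}
b(p)=p^\kappa q^l,\qquad \ell_\om(p)=\frac{P_p(\om)}{b(p)}=p^{x-\kappa}q^{y-l}\quad(\om\in A).
\end{align*}
If the trials begin with $w$, sampling continues at least until the $\kappa$th success. For $J\ge\kappa-k$, we can therefore observe the event $E_J$ that they begin with $w$ and that the next $J$ trials contain at least $\kappa-k$ successes. On $[0,1]$,
\begin{align*}
H_J(p):=\frac{P_p(E_J)}{b(p)}=q^{y(w)-l}\sum_{i=0}^{J-\kappa+k}\binom{i+\kappa-k-1}iq^i\ \uparrow\ H(p):=p^{k-\kappa}q^{y(w)-l},
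\end{align*}
with $H(0)=\infty$. By (\ref{eq:rows}), $H\le\sum_A\ell_\om\le CH$ on $(0,1/2]$.

For $\alpha>0$, let $B_\alpha=\{\om\in A:x\le\alpha(x+y)\}$. We need two bounds.
\begin{enumerate}
\item[(B1)] The series $\sum_{A\setminus B_\alpha}\ell_\om$ converges uniformly on $[0,1/2]$. Near $0$, words of large length $n$ contribute at most $2^np^{\alpha n-\kappa}$. Away from $0$, $P_p(T>n)\to0$ uniformly by Dini's theorem.
\item[(B2)] Given $t\in(0,1)$, the sum $\sum_{B_\alpha}\ell_\om$ is bounded on $[t,1]$ if $\alpha$ is small enough. Words of length $n$ contribute at most $\sum_{j\le\alpha n}\binom nj(1-t)^{(1-\alpha)n-l}$, which then decays geometrically.
\end{enumerate}

For a finite measure $\xi$ on $[0,1]$ and $\om\in A$, put $M_\xi(\om)=\int\ell_\om\,d\xi$ and $\ph_\xi(\om)=\int p\,\ell_\om\,d\xi/M_\xi(\om)$, with $0/0=0$. Put $\ph_\xi=0$ off $A$. Let $\mathcal G$ be the set of functions with values in $[-1,1]$ and finite support in $A$. For an estimator $\de$ with values in $[0,1]$ and $g\in\mathcal G$, define
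\begin{align*}
\Delta(p;\de,g)&=\sum_{\om\in A}\ell_\om(p)\big[g(\om)^2+2g(\om)\{\de(\om)-p\}\big],\\
V(\xi,\de)&=\sum_{\om\in A}M_\xi(\om)\{\ph_\xi(\om)-\de(\om)\}^2=\sup_{g\in\mathcal G}\Big\{-\int\Delta(p;\de,g)\,d\xi(p)\Big\}.
\end{align*}
Then $R(p,\de+g)-R(p,\de)=b(p)\Delta(p;\de,g)$, and $V$ is weakly lower semicontinuous in $\xi$.

\begin{lem}
\label{lem:blyth}
Let $\de=0$ off $A$. Let finite measures $\xi_n$ on $(0,1/2]$ converge weakly on $[0,1/2]$ to a measure which charges $(0,1/2]$. If $\infty>\int H\,d\xi_n\to\infty$ and $V(\xi_n,\de)\to0$, then $\de$ is admissible.
\end{lem}

\pf{Lemma \ref{lem:blyth}}
Let $d$, with values in $[0,1]$, be at least as good as $\de$. If $j<k$ and $d=0$ on $\{x<j\}$, then (\ref{eq:rows}) gives $\sum_{x=j}p^jq^y(d^2-2dp)\le O(p^{j+1})$. Letting $p\to0$ shows that $d=0$ on $\{x=j\}$. Thus $d=0$ on $\{x<k\}$. Put $\psi(p)=\sum_{x=k}p^kq^y(d^2-2dp)/b(p)$. Dividing the risk inequality by $b$ and integrating gives
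\begin{align*}
\int\psi\,d\xi_n+\sum_AM_{\xi_n}(d-\ph_{\xi_n})^2\le V(\xi_n,\de)\to0.
\end{align*}
If $d$ does not vanish on $\{x=k\}$, then $\psi\ge cH-C$ on $(0,1/2]$ for some $c>0$, which is a contradiction. Hence $\psi=0$. Each $M_{\xi_n}(\om)$ has a positive limit, so $d(\om)=\lim_n\ph_{\xi_n}(\om)=\de(\om)$ on $A$.
\eop

\begin{lem}
\label{lem:finite}
Let $I\subset[0,1]$ be compact and let continuous functions $\phi_J$ increase to $\phi$ on $I$. If $V(\xi,\de)+\int\phi\,d\xi>0$ for all probability measures $\xi$ on $I$, then $\Delta(\cdot;\de,g)<\phi_J$ on $I$ for some $g\in\mathcal G$ and some $J$.
\end{lem}

\pf{Lemma \ref{lem:finite}}
The open sets $\{\xi:\int\{\phi_J-\Delta(\cdot;\de,g)\}\,d\xi>0\}$ cover the compact set of probability measures on $I$. Take a finite subcover, with functions $g_1,\dots,g_n$, and its largest $J$. The vectors $(\int\{\phi_J-\Delta(\cdot;\de,g_i)\}\,d\xi)_{i=1}^n$ form a compact convex set which misses $(-\infty,0]^n$. By separation, a convex combination of the functions $\phi_J-\Delta(\cdot;\de,g_i)$ is positive on $I$. Since $\Delta$ is convex in $g$, the same combination of the $g_i$ works.
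\eop

Let $\mathcal S$ be the set of measures $\xi^*=\pi+\ep\iota_0$, where $\ep>0$ and $\pi$ is a nonzero finite measure with finite support in $(0,1/4]$. In the next three lemmas, fix $\xi^*\in\mathcal S$, write $\de^*=\ph_{\xi^*}$, and let $\beta$ be the smallest support point of $\pi$. On $A$ we have $0<\de^*<1$ and
\begin{align}
\de^*\le C(1-\beta)^{y-l}\ \text{ if }x=\kappa,\qquad\de^*\ge\beta\ \text{ if }x>\kappa. \label{eq:shape}
\end{align}

\begin{lem}
\label{lem:ident}
If a probability measure $\xi$ on $[0,1]$ satisfies $V(\xi,\de^*)=0$, then $\xi(\{0\})>0$. If also infinitely many stopped words have $x=\kappa$, then $\xi$ is a multiple of $\xi^*$.
\end{lem}

\pf{Lemma \ref{lem:ident}}
The hypothesis says that $\sigma=\xi$ satisfies
\begin{align}
\int\{p-\de^*(\om)\}\ell_\om(p)\,d\sigma(p)=0\quad\text{for all }\om\in A. \label{eq:linear}
\end{align}
So does $\sigma=\xi^*$. Since $H$ is unbounded, (B1) shows that every $B_\alpha$ is nonempty. Hence there are $\om_j\in A$ with lengths $n_j\to\infty$ and $x(\om_j)/n_j\to0$. If infinitely many stopped words have $x=\kappa$, choose $x(\om_j)=\kappa$ and put $I=[0,1)$. Otherwise $x(\om_j)>\kappa$ for large $j$, and we put $I=(0,1)$. Write $\ell_j=\ell_{\om_j}$. For large $j$ it vanishes outside $I$. For each $t\in I$, it is eventually decreasing on $[t,1]$, and $n_j^{-1}\log\ell_j(t)\to\log(1-t)$. If $t_0$ is the smallest atom of $\xi^*$ in $I$, it follows that $0\le\de^*(\om_j)-t_0\le e^{-cn_j}$ for some $c>0$ and all large $j$.

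The measure $\xi$ has no mass in $(0,t_0)$. Otherwise this interval would contribute at most $-c'\ell_j(t)$ to (\ref{eq:linear}), for some $c'>0$ and $t\in(0,t_0)$, while $[t_0,1]$ contributes $O(\ell_j(t_0))=o(\ell_j(t))$. Choose $a\ge0$ so that $\sigma=\xi-a\xi^*$ has no atom at $t_0$. Then
\begin{align}
\int_{(t_0,1)}(p-t_0)\ell_j\,d\sigma=\{\de^*(\om_j)-t_0\}\int_{(t_0,1)}\ell_j\,d\sigma. \label{eq:peel}
\end{align}
Suppose that the restriction of $\sigma$ to $(t_0,1)$ is nonzero, and let $t_1\ge t_0$ be its smallest support point. The right side of (\ref{eq:peel}) is $O(e^{-cn_j}\ell_j(t_1))$. If $\sigma(\{t_1\})\ne0$, the left side divided by $\ell_j(t_1)$ tends to $(t_1-t_0)\sigma(\{t_1\})\ne0$, a contradiction. Otherwise $\sigma$ is nonnegative on some interval $(t_1,t_2)$, because its negative part consists of finitely many atoms. For each $t\in(t_1,t_2)$, the left side is then at least $c_t\ell_j(t)-C\ell_j(t_2)$ with $c_t>0$. Taking $t$ close to $t_1$ again gives a contradiction.

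Thus $\sigma$ is supported on $[0,1]\setminus I$. If $I=[0,1)$, then (\ref{eq:linear}) for a word with $y=l$ gives $\sigma=0$. Let $I=(0,1)$. Since $\sigma(\{1\})\ge0$, a word with $x=\kappa$ gives $\sigma(\{0\})\ge0$. If $\xi(\{0\})=a\ep+\sigma(\{0\})$ were zero, we would have $\xi=\iota_1$, which violates (\ref{eq:linear}) for a word with $y=l$.
\eop

\begin{lem}
\label{lem:three}
The use of $\de^*$ in each of three populations is inadmissible.
\end{lem}

\pf{Lemma \ref{lem:three}}
We average two modifications. The first is a discrete Stein correction of the kind used by Hudson (1978) and Hwang (1982). Let $J$ be large. Let $C_\nu$ be the event that population $\nu$ begins with $w$ followed by $J$ failures. Its probability is $v(p_\nu)$, where $v(p)=p^kq^{y(w)+J}$. On $C_\nu$ we observe the number $\tau_\nu\ge1$ of further trials up to the next success, which is geometric. Expectations involving $\tau=(\tau_1,\tau_2,\tau_3)$ below refer to these independent geometric laws. Put
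\begin{align*}
S=\sum_{\nu=1}^3\tau_\nu(\tau_\nu+1),\qquad S_\nu=S-\tau_\nu(\tau_\nu+1),\qquad h_\nu(\tau)=\frac{\tau_\nu}S,\qquad\rho_\nu=E\Big[\frac1{S_\nu}\Big].
\end{align*}
With $e_\nu$ the $\nu$th unit vector, we have $E[p_\nu h_\nu]=E[h_\nu(\tau)-h_\nu(\tau-e_\nu)]$ and
\begin{align*}
h_\nu(\tau)-h_\nu(\tau-e_\nu)=\frac1S\Big\{1-\frac{2\tau_\nu(\tau_\nu-1)}{S-2\tau_\nu}\Big\}\ge\frac1S\Big\{1-\frac{2\tau_\nu(\tau_\nu+1)}S\Big\}.
\end{align*}
Since $\sum_\nu h_\nu^2\le1/S$, this gives $\sum_\nu E[h_\nu^2-2p_\nu h_\nu]\le-E[1/S]$.

On $C_1\cap C_2\cap C_3$, add $\chi_\nu h_\nu$ to the $\nu$th estimate, where $\chi_\nu=1$ if the $\nu$th word has $x=\kappa$ and $\chi_\nu=-1$ otherwise. By (\ref{eq:shape}),
\begin{align*}
\chi_\nu(\de^*-p_\nu)\le-p_\nu+C(1-\beta)^{J+\tau_\nu}+2\cdot1(p_\nu>\beta/2),
\end{align*}
with $C$ independent of $J$. The sequence $n(1-\beta)^n$ is bounded, so for large $J$ the middle terms add at most $E[1/S]/2$ to the conditional risk. Also $E[h_\nu]\le\rho_\nu/p_\nu$. Restricting to $\tau_\nu=1$ and using $S_\nu\ge4$ gives $E[1/S]\ge2p_\nu\rho_\nu/3$. With $W_\nu=\rho_\nu\prod_{\nu'\ne\nu}v(p_{\nu'})$, the first modification therefore changes the risk by at most
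\begin{align*}
\sum_{\nu=1}^3W_\nu\,v(p_\nu)\Big\{-\frac{p_\nu}9+\frac8\beta1(p_\nu>\beta/2)\Big\}.
\end{align*}

By Lemmas \ref{lem:ident} and \ref{lem:finite}, there are $g\in\mathcal G$ and $a>0$, independent of $J$, with $\Delta(\cdot;\de^*,g)\le-a$ on $[\beta/4,1]$. Let $\lambda=(1-\beta/3)^J$. The second modification adds $\lambda g(\om_\nu)/S_\nu$ to the $\nu$th estimate whenever both events $C_{\nu'}$, $\nu'\ne\nu$, occur. By convexity it changes the risk by at most $\sum_\nu W_\nu\lambda b(p_\nu)\Delta(p_\nu;\de^*,g)$. The average of the two modified estimators thus dominates if
\begin{align*}
v(p)\Big\{-\frac p9+\frac8\beta1(p>\beta/2)\Big\}+\lambda b(p)\Delta(p;\de^*,g)<0\quad\text{for all }p\in(0,1).
\end{align*}
For $p\le\beta/4$, the left side is at most $p^{k+1}\{-c(1-\beta/4)^J+C\lambda\}$, because $\kappa\ge k+1$. For $\beta/4<p\le\beta/2$, both terms are negative. For $p>\beta/2$, it is at most $q^l\{(8/\beta)(1-\beta/2)^J-a(\beta/2)^\kappa\lambda\}$. The two bounds are negative for large $J$.
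\eop

Let $\cp(\de)$ be the infimum of $V(\xi,\de)$ over the probability measures $\xi$ on $[0,1]$ with $\int H\,d\xi<\infty$.

\begin{lem}
\label{lem:cap}
If $\cp(\de^*)=0$, then $\de^*$ is admissible.
\end{lem}

\pf{Lemma \ref{lem:cap}}
Take a minimizing sequence $\xi_n$ with weak limit $\xi$. Then $V(\xi,\de^*)=0$, so $\xi(\{0\})>0$ by Lemma \ref{lem:ident}. Since $\xi_n(\{0\})=0$, we have $\int_{(0,\beta/4]}H\,d\xi_n\to\infty$. Let $B=B_\alpha$ be as in (B2) with $t=\beta/4$.

Suppose that only finitely many stopped words have $x=\kappa$. Then $B'=B\cap\{x>\kappa\}$ satisfies $\sum_{B'}\ell_\om\ge H-C$ on $(0,1/2]$, by (B1). In the formula for $V$, take $g=-\beta/2$ on finite sets increasing to $B'$. By (\ref{eq:shape}) and (B2),
\begin{align*}
V(\xi_n,\de^*)\ge\frac{\beta^2}2\int_{(0,\beta/4]}H\,d\xi_n-C'\to\infty,
\end{align*}
which is a contradiction. By Lemma \ref{lem:ident}, $\xi$ is therefore a multiple of $\xi^*$.

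It follows that $\xi_n((1/2,1])\to0$ and that the restrictions $\xi_n'$ of $\xi_n$ to $(0,1/2]$ converge to $\xi$. Split $V=V_B+V_{A\setminus B}$ according to the range of summation. The supremum formula and (B2) give
\begin{align*}
V_B(\xi_n',\de^*)\le V_B(\xi_n,\de^*)+3\int_{(1/2,1]}\sum_B\ell_\om\,d\xi_n\to0.
\end{align*}
Each term of $V_{A\setminus B}(\xi_n',\de^*)$ tends to zero, and the tails of this series are uniformly small by (B1). Hence $V(\xi_n',\de^*)\to0$, and Lemma \ref{lem:blyth} applies.
\eop

\pf{Theorem \ref{thm:bernoulli}}
Clearly (b) implies (c), and (c) implies (d) by Corollary \ref{cor:general}. If (a) fails, then (\ref{eq:rows}) holds for all $k$, and so does its counterpart for failures. Using the former for $p\le1/2$ and the latter for $p\ge1/2$ gives (\ref{eq:regular}). So (d) implies (a).

Assume (a). By symmetry we are in the setting of the preceding lemmas. If $\cp(\ph_{\xi^*})=0$ for some $\xi^*\in\mathcal S$, then Lemmas \ref{lem:three} and \ref{lem:cap} prove (b). Suppose therefore that $\cp(\ph_{\xi^*})>0$ for all $\xi^*\in\mathcal S$. We show that Stein's phenomenon occurs for two populations. This gives (b) on using the constant estimator $1/2$ in the third.

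We construct measures $\xi_n$, the odd ones for population $1$ and the even ones for population $2$. Start with $\xi_{-1}=\xi_0=\iota_{1/4}$, $\ep_1=\ep_2=1$, and $J_0=\kappa-k$. At step $n\ge1$, the objects $\xi_{n-2},\xi_{n-1},\ep_n,\ep_{n+1},J_{n-1}$ are known. For $j=n,n+1$, put
\begin{align*}
\xi_j^*=\xi_{j-2}+\ep_j\iota_0\in\mathcal S,\qquad a_j=\frac12\min\{1,\cp(\ph_{\xi_j^*})\}>0.
\end{align*}
Choose $\eta_n>0$ with
\begin{align}
\eta_n\max_{[0,1]}H_{J_{n-1}}\le a_{n+1}/2. \label{eq:eta}
\end{align}
Lemma \ref{lem:finite} with $\phi=\eta_nH-a_n$ gives $g_n\in\mathcal G$ and $J_n$ such that $\de=\ph_{\xi_n^*}$ satisfies
\begin{align}
\Delta(p;\de,g_n)<\eta_nH_{J_n}(p)-a_n\quad\text{for all }p\in[0,1]. \label{eq:trade}
\end{align}
This is an open condition on finitely many values of $\de$. So we can choose $t_n\in(0,1/4]$ so small that $\ep_nH(t_n)\ge n$ and that (\ref{eq:trade}) holds for $\de=\ph_{\xi_n}$, where $\xi_n=\xi_{n-2}+\ep_n\iota_{t_n}$.

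Adding a measure $\zeta$ to $\xi_n$ changes $\ph_{\xi_n}(\om)$ by at most $\zeta([0,1])/M_{\xi_n}(\om)$, and $\sum_AM_{\xi_n}<\infty$. We can therefore choose $\ep_{n+2}\in(0,\ep_n/2]$ such that, whenever $\zeta([0,1])\le2\ep_{n+2}$, the estimator $\de=\ph_{\xi_n+\zeta}$ satisfies (\ref{eq:trade}) and $V(\xi_n,\de)\le1/n$. This completes step $n$.

For $\nu=1,2$, let $\de_\nu=\ph_\xi$ with $\xi=\lim_j\xi_{2j+\nu}$. Both estimators are admissible by Lemma \ref{lem:blyth}. Write $[n]\in\{1,2\}$ for the index with the parity of $n$, so that (\ref{eq:trade}) holds for $\de_{[n]}$. Define
\begin{align*}
d_\nu(\om_1,\om_2)=\de_\nu(\om_\nu)+\sum_{n\ge1:\,[n]=\nu}2^{-n}\,1(\om_{[n-1]}\in E_{J_{n-1}})\,g_n(\om_\nu).
\end{align*}
Let $c_n=2^{-n}a_nH_{J_{n-1}}(p_{[n-1]})$, which tends to zero for fixed $(p_1,p_2)\in(0,1)^2$. By convexity, (\ref{eq:trade}), and (\ref{eq:eta}), the risk of $(d_1,d_2)$ minus that of $(\de_1,\de_2)$ is at most $b(p_1)b(p_2)$ times
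\begin{align*}
\sum_{n=1}^\infty2^{-n}H_{J_{n-1}}(p_{[n-1]})\{\eta_nH_{J_n}(p_{[n]})-a_n\}\le\sum_{n=1}^\infty(c_{n+1}-c_n)=-c_1<0.
\end{align*}
Hence $(\de_1,\de_2)$ is inadmissible.
\eop

\begin{thebibliography}{99}
\bibitem{Bl} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.}, {\bf 22}, 22--42.
\bibitem{Br} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, {\bf 42}, 855--903.
\bibitem{CZ} Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. {\it J. Amer. Statist. Assoc.}, {\bf 70}, 698--705.
\bibitem{Di} Dickson, L. E. (1913). Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. {\it Amer. J. Math.}, {\bf 35}, 413--422.
\bibitem{Ea} Eaton, M. L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. {\it Ann. Statist.}, {\bf 20}, 1147--1179.
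\bibitem{GMS} Girshick, M. A., Mosteller, F. and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. {\it Ann. Math. Statist.}, {\bf 17}, 13--23.
\bibitem{G82} Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. {\it Ann. Statist.}, {\bf 10}, 1017--1020.
\bibitem{G84} Gutmann, S. (1984). Decisions immune to Stein's effect. {\it Sankhy\=a A}, {\bf 46}, 186--194.
\bibitem{Ha} Hamura, Y. (2020). Bayesian shrinkage approaches to unbalanced problems of estimation and prediction on the basis of negative multinomial samples. arXiv:2010.03141.
\bibitem{HK} Hamura, Y. and Kubokawa, T. (2020). Bayesian shrinkage estimation of negative multinomial parameter vectors. arXiv:2001.09602.
\bibitem{Ho} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, {\bf 19}, 293--325.
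\bibitem{Hu} Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.}, {\bf 6}, 473--484.
\bibitem{Hw} Hwang, J. T. (1982). Improving upon standard estimators in discrete exponential families with applications to Poisson and negative binomial cases. {\it Ann. Statist.}, {\bf 10}, 857--867.
\bibitem{Jo} Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. {\it Ann. Math. Statist.}, {\bf 42}, 1579--1587.
\bibitem{JL} Johnstone, I. and Lalley, S. (1984). On independent statistical decision problems and products of diffusions. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 68}, 29--47.
\bibitem{K01} Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika}, {\bf 88}, 859--864.
\bibitem{K04} Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. {\it Ann. Statist.}, {\bf 32}, 1744--1769.
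\bibitem{LC} Le Cam, L. (1955). An extension of Wald's theory of statistical decision functions. {\it Ann. Math. Statist.}, {\bf 26}, 69--81.
\bibitem{LK} Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
\bibitem{St} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 197--206.
\bibitem{Ts} Tsui, K.-W. (1986). Multiparameter estimation for some multivariate discrete distributions with possibly dependent components. {\it Ann. Inst. Statist. Math.}, {\bf 38}, 45--56.
\end{thebibliography}
\end{document}
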